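# How much can centers borrow from one another?

Claude

*Autonomous unpublished manuscript*

### Minimax estimation of all center-specific treatment effects in a multicenter trial

## Abstract

Center-specific treatment effects can be estimated within each center, or by pooling across centers when conditional effects are shared. Existing efficiency results for pooling concern a fixed number of centers and require a well-estimated model for center membership. We determine, up to logarithmic factors, the minimax rate for estimating all center-specific effects when the number of centers is any power of the center size. The result covers every Hölder smoothness of the conditional effect, every smoothness of the centers' covariate densities (including none), and every degree of departure from a shared effect. One estimator attains the rate without knowing these three quantities and without modeling center membership. It corrects a pooled regression only along the leading directions of case-mix variation between centers, and it can beat the bias-variance trade-off of second-order methods that treat one center at a time. We also find the exact local minimax risk on both sides of a critical number of centers: pooling gives its entire efficiency gain above that number and no gain below it. A shrinkage version of the estimator attains both limits and is asymptotically never worse than the unpooled analysis.

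## 1 Background

Robertson et al. [1] described two ways to estimate the treatment effect in the population underlying each center of a trial. The first averages residuals within the center of interest and is valid by design. The second pools residuals across centers, and requires the outcome to be independent of center given covariates and treatment. They showed that pooling has the smaller variance bound, and that attaining it requires sufficiently accurate models for the outcome and for center membership.

Borrowing matters most when centers are many and small. That setting is common [2], and it is where center membership is hardest to model. Variance bounds do not tell us how much can then be gained, because such bounds need not be attainable [3].

The closest theory concerns a single functional that is bilinear in two unknown functions. Robins et al. [4, 5] obtained higher-order estimators and minimax lower bounds that depend on the sum of the two smoothness indices; see also [6]. Without structural assumptions, the product of the two nuisance errors cannot be improved upon [7]. Bonvini et al. [8] improve on it by assuming smoothness of certain additional regressions. Work on multisite trials has largely addressed summaries of heterogeneity [9–11]. Shrinkage methods combine noisy estimates with each other or with predictions [12–15]. To our knowledge, none of this work gives the attainable accuracy for the whole collection of center-specific effects.

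Here we determine that accuracy (Theorem 1). It is not a function of the sum of the smoothness indices, and estimating all centers on average can be strictly easier than estimating any prespecified one. We then obtain exact first-order risks (Theorem 2) and an estimator that removes the need to choose between the pooled and unpooled analyses (Theorem 3).

Several ingredients have precedents. Describing a group by its covariate distribution underlies Mundlak-type estimators [16] and distribution regression [17]. The left singular vectors of a very wide noisy matrix are known to be recoverable when the matrix itself is not [18, 19]. Our telescoping sum resembles multilevel Monte Carlo [20]. Our lower bounds build on the mixtures in [5], and our shrinkage step follows [12, 13].

## 2 Study design and causal quantities of interest

The centers $c=1,\dots,m$ are fixed. Center $c$ contributes $n_c$ independent observations $(X,A,Y)$ with law $P_c$, independently of the other centers. The covariates $X\in[0,1]^d$ have density $f_c$. The treatment $A\in\{0,1\}$ is randomized with known probability $e\in(0,1)$, and $|Y|\le1$. We write $C$ for a patient's center, and $\mathrm E_c$ and $\mathrm{Var}_c$ for moments under $P_c$.

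For a constant $L\ge2$, we assume $N\le n_c\le LN$. We put $n=mN$, which is the order of the total sample size. Limits are taken as
$$N\to\infty,\qquad \log m/\log N\to\mu\in(0,\infty).$$

Let $\tau_c(x)=\mathrm E_c[Y^1-Y^0\mid X=x]$. We consider the effect in each center's population, and the effect averaged over the covariates of its enrolled patients:
$$\delta_c=\int\tau_cf_c,\qquad \bar\delta_c=\frac1{n_c}\sum_{i:\,C_i=c}\tau_c(X_i).$$
Their difference is an ordinary sampling error with variance $\mathrm{Var}_c\{\tau_c(X)\}/n_c$. The accuracy with which $\bar\delta$ can be estimated therefore isolates what borrowing can achieve.

For $x\in\mathbb R^m$, let $\|x\|_m^2=m^{-1}\sum_cx_c^2$. Let $\ell=\lceil\log n\rceil$. The letter $K$ denotes constants that do not depend on $N$, $m$, or the law within the stated model. For large $N$, $x\lesssim y$ means $x\le Ky$, and $x\lessapprox y$ means $x\le\ell^Ky$.

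## 3 Identification and modeling conditions

We maintain the consistency, exchangeability and positivity conditions A1–A3 of [1]. Define
$$H=\frac Ae-\frac{1-A}{1-e},\qquad W=HY.$$
Then $\tau_c(X)=\mathrm E_c[W\mid X]$. Let $\|\cdot\|_{(\alpha)}$ be the Hölder norm of order $\alpha$, with $\|\cdot\|_{(0)}$ the supremum norm. For $\alpha\ge0$, $\beta>0$ and $\omega\ge0$, the model $\mathcal P(\alpha,\beta,\omega)$ is defined by two conditions.

*B1 – Case mix:* $\|f_c\|_{(\alpha)}\le L$ for every $c$, and $\bar f=m^{-1}\sum_cf_c\ge1/L$.

*B2 – Approximately shared conditional effects:* there is a function $\tau$ with $\|\tau\|_{(\beta)}\le L$ and $m^{-1}\sum_c\int(\tau_c-\tau)^2f_c\le\omega^2$.

When $\alpha=0$, B1 is only an overlap condition. When $\omega\ge2$, B2 is no restriction. Condition A4 of [1], that $Y$ is independent of $C$ given $(X,A)$, makes all the $\tau_c$ equal. Our model with $\omega=0$ does not require A4: mean outcomes under control may be rough and may differ arbitrarily between centers.

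## 4 Estimation and inference

### 4.1 Proposed estimator

If a pooled regression has error $h$, averaging its predictions within centers has bias $Th$, where $(Th)_c=\int hf_c$. Under B1, the operator $T:L^2\to(\mathbb R^m,\|\cdot\|_m)$ has Hilbert–Schmidt norm at most $L$, however many centers there are. Its $r$th squared singular value is thus at most $L^2/r$, so the bias can be large in only a few directions. We estimate these directions from baseline covariates and use within-center residuals only along them.

Fix an integer $q\ge\max(\alpha,\beta)$. At level $j\ge0$, partition $[0,1]^d$ into $k_j=2^{jd}$ equal cubes. Let $\mathcal V_j$ be the functions that are polynomials of degree at most $q$ on each cube. Let $\Pi_j$ be the Lebesgue $L^2$ projection onto $\mathcal V_j$, with kernel $\Pi_j(x,x')$, and let $Q_j=\Pi_j-\Pi_{j-1}$ with $\Pi_{-1}=0$.

Set aside $\ell^3+3$ disjoint folds, each with $N_0=\lfloor N/\ell^4\rfloor$ patients from every center, and put $n_0=mN_0$. The remaining patients, a fraction $1-O(1/\ell)$ of each center, form the target set $\mathcal T$. Let $J_1$ and $J_2$ be the largest levels with $k_{J_1}\le n_0/\ell$ and $k_{J_2}\le nN$.

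**Step 1: pooled regressions.** For each $j\le J_1$, start from $h_0=0$ and compute
$$h_t=h_{t-1}+\frac1{\ell n_0}\sum_{i\in\text{fold }t}\Pi_j(\cdot,X_i)\{W_i-h_{t-1}(X_i)\},\qquad t=1,\dots,\ell^3 .$$
Set $\hat\tau_{[j]}=h_{\ell^3}$. We also write $\hat\tau_{[J_1+1]}$ for the variable $W$ itself.

**Step 2: case-mix directions.** For $j\le J_2$, let the vector $z_j(x)$ list an orthonormal basis of the range of $Q_j$, chosen separately on each cube of level $\max(j-1,0)$. Let $F_j$ be the matrix with rows $m^{-1/2}\mathrm E_c\,z_j(X)^\top$. Let $\hat F_j$ and $\hat F_j'$ be its sample versions in the next two folds, and put
$$\hat G_j=\tfrac12\big(\hat F_j\hat F_j'^\top+\hat F_j'\hat F_j^\top\big).$$
For $1\le r\le m$, let $\hat M_r$ be the orthogonal projection onto the span of the $r$ leading eigenvectors of all of $\hat G_0,\dots,\hat G_{J_2}$. Its rank is $O(r\ell)$, and $\hat M_m=I$.

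**Step 3: residual corrections.** Let $\mathbb P^{\mathcal T}$ and $\mathbb P^\circ$ return the vector of center-specific sample means in $\mathcal T$ and in the last fold. For $0\le p\le J_1$, define
$$\hat\delta_{[p]}=\mathbb P^{\mathcal T}\hat\tau_{[p]}+\sum_{j=p}^{J_1}\hat M_{r_j}\,\mathbb P^\circ\big(\hat\tau_{[j+1]}-\hat\tau_{[j]}\big),\qquad r_j=\lceil mk_p/k_j\rceil. \tag{1}$$
Finer levels are noisier, so they are corrected in fewer directions.

**Step 4: selection.** Let $\hat p$ minimize $\|\mathbb P^{\mathcal T}W-\hat\delta_{[p]}\|_m$, and set $\hat\delta^{\mathcal T}=\hat\delta_{[\hat p]}$.

The result estimates $\bar\delta^{\mathcal T}$, the analog of $\bar\delta$ for the patients in $\mathcal T$. To cover all patients, repeat the procedure with the set-aside patients as the target set and new folds taken from $\mathcal T$. Let $\hat\delta$ average the two results within each center, weighted by the sizes of the two target sets.

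### 4.2 Center-outcome associations may be present

Write $a=\alpha/d$, $b=\beta/d$ and $s=a+b$. Define
$$\varepsilon^2=\frac1n+\frac{n^{-2b/(1+2b)}}N+n^{-1/2-s}+(nN)^{-\rho},\qquad
\rho=\begin{cases}\dfrac{2s}{1+2s},&b\le a,\\[2mm] \dfrac{2s}{1+4a},&a<b\le1/4,\\[2mm] \dfrac{4b}{1+4b},&b>\max(a,1/4).\end{cases} \tag{2}$$

**Theorem 1.** *For $0\le\alpha\le q$, $0<\beta\le q$ and any sequence $\omega\ge0$, with suprema taken over $\mathcal P(\alpha,\beta,\omega)$,*
$$\ell^{-4}\min\Big\{\frac1N,\ \omega^2+\varepsilon^2\Big\}\ \lesssim\ \inf_{\check\delta}\sup_P\mathrm E\|\check\delta-\bar\delta\|_m^2\ \le\ \sup_P\mathrm E\|\hat\delta-\bar\delta\|_m^2\ \lessapprox\ \min\Big\{\frac1N,\ \omega^2+\varepsilon^2\Big\}.$$
*The infimum is over all estimators. The estimator $\hat\delta$ does not depend on $\alpha$, $\beta$, $\omega$ or $L$.*

We prove the upper bound in Appendix 2 and the lower bound in Appendix 4. The rate $1/N$ is that of an unpooled analysis. The first two terms of (2) are the costs of learning the level and the shape of $\tau$. The last two are costs of case-mix differences:

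- The term $n^{-1/2-s}$ arises when centers differ in so many directions that the covariates cannot reveal which one matters for the outcome.
- The term $(nN)^{-\rho}$ arises when a single direction matters but is too faint to be found.

For comparison, a second-order estimator applied to one center at a time balances a variance $k/(nN)$ against a squared bias $k^{-2s}$. This gives $(nN)^{-2s/(1+2s)}$, which for $N=n$ is the squared rate of [4, 5]. The exponent $\rho$ is strictly larger whenever $\beta>\alpha$. When $\beta\ge d/4$, it is the same for arbitrary covariate densities as for densities that are as smooth as $\tau$.

### 4.3 Center-outcome associations are absent

For the population effects we can give exact constants. Define the risk
$$R(\check\delta)=m^{-1}\sum_cn_c\mathrm E(\check\delta_c-\delta_c)^2$$
and the variances
$$V_{\psi,c}=\mathrm{Var}_c\{\tau_c(X)\},\qquad V_{\phi,c}=V_{\psi,c}+\mathrm E_c\big[H^2\,\mathrm{Var}_c(Y\mid X,A)\big].$$
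Let $V_\psi$ and $V_\phi$ be their averages over centers. On this scale, $V_{\phi,c}$ is the unpooled variance bound of [1], and $V_{\psi,c}$ is their pooled bound up to $O(1/m)$.

Under A4, write $g_A(X)$ and $\sigma_A^2(X)$ for the conditional mean and variance of $Y$. Call a sequence of laws $P^0$ *regular* if it satisfies the following.

- Condition A4 holds, with a conditional outcome law that does not change with $N$.
- $\|g_0\|_{(\beta)}+\|g_1\|_{(\beta)}\le L/2$, and $\sigma_0^2,\sigma_1^2$ are continuous and positive.
- The densities $f_c^0$ are equicontinuous, with $f_c^0\ge2/L$ and $\|f_c^0\|_{(\alpha)}\le L/2$.

Let $\mathcal N_\eta$ contain the laws that satisfy A4, B1, $\|g_0\|_{(\beta)}+\|g_1\|_{(\beta)}\le L$, and $|dP_c/dP_c^0-1|\le\eta$ for every $c$. Put
$$\mu^*=\max\Big\{\frac1\rho-2,\ \frac{1-2s}{1+2s}\Big\}.$$

**Theorem 2.** *Let $P^0$ be regular. Put $V=V_\psi(P^0)$ if $\mu>\mu^*$, and $V=V_\phi(P^0)$ if $\mu<\mu^*$. Then*
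$$\lim_{\eta\downarrow0}\ \limsup_{N\to\infty}\ \Big|\inf_{\check\delta}\sup_{P\in\mathcal N_\eta}R(\check\delta)-V\Big|=0.$$

Below the critical number of centers, knowing that A4 holds exactly does not lower the local minimax risk.

Averaging over centers matters here. Appendix 5 also shows that, for any prespecified center and $\mu<(1-2s)/(2s)$, the local minimax risk is at least $V_{\phi,c}-o(1)$. This boundary exceeds $\mu^*$ whenever $\beta>\alpha$ and $s<1/2$. For example, take $d=4$, a Lipschitz effect, and $\alpha=0$. For $1/3<\mu<1$, the full gain is attained on average over centers, although no named center can be guaranteed any gain.

### 4.4 Efficiency considerations

Let $\hat g_0,\hat g_1$ be any outcome regressions with values in $[-1,1]$ fitted on the folds, and let
$$\hat W=\hat g_1(X)-\hat g_0(X)+H\{Y-\hat g_A(X)\}.$$
Then $\hat\delta_\phi=\mathbb P^{\mathcal T}\hat W$ is the sample-split version of the unpooled estimator in [1].

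Let $n_c'$ be the number of patients of center $c$ in $\mathcal T$, and let $\widehat{\mathrm{Cov}}_c$ be the unbiased sample covariance among them. Define
$$\langle x,y\rangle_*=\frac1m\sum_cn_cx_cy_c,\qquad \hat S_p=\frac1m\sum_c\frac{n_c}{n_c'}\,\widehat{\mathrm{Cov}}_c\big(\hat W,\ \hat W-\hat\tau_{[p]}\big).$$
Let $\hat w$ minimize $w^2\|\hat\delta_\phi-\hat\delta^{\mathcal T}\|_*^2-2w\hat S_{\hat p}$ over $[0,1]$, and set $\hat\delta^\dagger=(1-\hat w)\hat\delta_\phi+\hat w\hat\delta^{\mathcal T}$.

**Theorem 3.** *Uniformly over all laws satisfying B1 with $\alpha=0$,*
$$R(\hat\delta^\dagger)\le\min_{0\le w\le1}R\big((1-w)\hat\delta_\phi+w\hat\delta^{\mathcal T}\big)+\ell^Km^{-1/2}.$$
*If $\hat g_0,\hat g_1$ are uniformly $L^2$-consistent over $\mathcal N_\eta$, then $\hat\delta^\dagger$ attains the limit in Theorem 2 on both sides of $\mu^*$.*

The first statement needs neither A4 nor smoothness. No preliminary test of A4 is therefore needed to protect the average risk.

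### 4.5 Inference

Let $\hat\sigma_c$ be the sample standard deviation of $\hat\tau_{[J_1]}(X)$ among the patients of center $c$ in $\mathcal T$.

**Corollary.** *Suppose $\mu>\mu^*$, $P\in\mathcal P(\alpha,\beta,0)$, and the $V_{\psi,c}$ are bounded away from zero. Consider the Wald intervals for $\delta_c$ centered at $\hat\delta_c^{\mathcal T}$ with standard errors $\hat\sigma_c/\sqrt{n_c}$. The absolute difference between their actual and nominal coverage, averaged over centers, tends to zero.*

## 5 Discussion

Many small centers make center membership hard to model, but they also supply many randomized comparisons with which to check a pooled regression. Overlap confines large biases to a few directions, and these comparisons can remove them at little cost in variance. Theorem 1 shows that no method can do better by more than logarithmic factors.

Our results have limits. We have not determined the logarithmic factors or the risk at $\mu=\mu^*$. We assumed bounded outcomes, comparable center sizes and a known randomization probability. The number of folds was chosen to simplify the proofs and is impractical at ordinary trial sizes, and we have not studied finite-sample performance. Last, the guarantees are averages over centers. Section 4.3 shows that they cannot in general be extended to every center.

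## Appendix 1: The exponent $\rho$

Define $\gamma(k)=\min\{k^{-2s},\ k^{1/2-2b}(nN)^{-1/2}\}$. We claim that
$$\max_{k\ge1}\ \min\{k/(nN),\ \gamma(k)\}=(nN)^{-\rho}. \tag{3}$$
With $k=(nN)^x$, we must minimize over $x\ge0$ the largest of $1-x$, $2sx$ and $(1-x+4bx)/2$.

- If $b\le a$, the third is at most the average of the first two. The minimum is at $x=1/(1+2s)$.
- If $a<b\le1/4$, the third is nonincreasing and meets the second at $x=1/(1+4a)$, where the first is smaller.
- If $b>\max(a,1/4)$, the third is increasing and meets the first at $x=1/(1+4b)$, where the second is smaller.

The three values are those in (2). We write $k_*$ for a number $k_j$ within a factor $2^d$ of the maximizer.

## Appendix 2: Upper bound in Theorem 1

We use the standard approximation bound $\|h-\Pi_jh\|_\infty\lesssim k_j^{-t/d}\|h\|_{(t)}$ for $0\le t\le q$. We also use that all norms on polynomials of degree at most $q$ on the unit cube are equivalent.

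### 2.1 Pooled regressions

Let $\tau_{[j]}$ be the $L^2(\bar f)$ projection of $\tau$ onto $\mathcal V_j$.

**Lemma 1.** *For $j\le J_1$, we have $\mathrm E\|\hat\tau_{[j]}\|_2^2\lesssim1$ and*
$$\mathrm E\|\hat\tau_{[j]}-\tau\|_2^2\lesssim\frac{k_j}{n_0}+k_j^{-2b}+\omega^2,\qquad \mathrm E\|T(\hat\tau_{[j]}-\tau_{[j]})\|_m^2\lesssim\frac1{n_0}+\omega^2 .$$
*Moreover, $\|Q_{j'}(\tau-\tau_{[j]})\|_2$ is $\lesssim k_j^{-b}(k_{j'}/k_j)^a$ for $j'\le j$, and $\lesssim k_{j'}^{-b}$ for $j'>j$.*

*Proof.* The operator $h\mapsto\Pi_j(\bar fh)$ on $\mathcal V_j$ is self-adjoint, acts cube by cube, and has spectrum in $[1/L,L]$. For large $N$, the operator $\mathcal Rh=h-\ell^{-1}\Pi_j(\bar fh)$ therefore has spectrum in $[0,1-1/(L\ell)]$.

Let $h^*$ be the $L^2(\bar f)$ projection onto $\mathcal V_j$ of the bounded function $\sum_c\tau_cf_c/\sum_cf_c$. Jensen's inequality and B2 give $\|h^*-\tau_{[j]}\|_2\lesssim\omega$. The recursion in Step 1 is
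$$h_t-h^*=\mathcal R(h_{t-1}-h^*)+\zeta_t/\ell,$$
where the $\zeta_t$ are martingale differences. Hence $\mathrm Eh_t=(I-\mathcal R^t)h^*$. By norm equivalence on each cube, this function is uniformly bounded. Also, $\|\mathrm E\hat\tau_{[j]}-h^*\|_2\lesssim\exp(-\ell^2/L)$.

Let $\Gamma=\max_t\sup_x\mathrm Eh_t(x)^2$, which is finite. For fixed $g\in\mathcal V_j$, independence within fold $t$ gives $\mathrm E\langle\zeta_t,g\rangle^2\lesssim(1+\Gamma)\|g\|_2^2/n_0$. Summing a geometric series,
$$\mathrm{Var}\langle h_t,g\rangle=\ell^{-2}\sum_{t'\le t}\mathrm E\langle\zeta_{t'},\mathcal R^{t-t'}g\rangle^2\lesssim(1+\Gamma)\|g\|_2^2/n_0. \tag{4}$$
Take $g=\Pi_j(x,\cdot)$, for which $\|g\|_2^2\lesssim k_j\le n_0/\ell$. This gives $\Gamma\le K+K(1+\Gamma)/\ell$, so $\Gamma\lesssim1$. Now apply (4) to an orthonormal basis of $\mathcal V_j$, and to $g=\Pi_jf_c$. Together with $\|\tau-\tau_{[j]}\|_2\lesssim k_j^{-b}$, this proves the moment bounds.

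For $j'>j$, we have $Q_{j'}\tau_{[j]}=0$, and the approximation bound applies. For $j'\le j$ and $g\in\mathcal V_{j'}$, the definition of $\tau_{[j]}$ gives
$$\langle g,\tau-\tau_{[j]}\rangle=\int\{(I-\Pi_j)(g/\bar f)\}\,(\tau-\tau_{[j]})\,\bar f .$$
Rescale a cube of level $j'$ to the unit cube. There, $g/\bar f$ has Hölder norm of order $\alpha$ at most $K\sup|g|$. Hence $\|(I-\Pi_j)(g/\bar f)\|_2\lesssim(k_{j'}/k_j)^a\|g\|_2$, and Cauchy–Schwarz completes the proof. ∎

### 2.2 Case-mix directions

**Lemma 2.** *Let $\eta_j=\{k_j/(nN)\}^{1/2}+1/N$. With probability at least $1-n^{-2}$, for all $j\le J_2$ and $1\le r\le m$, the operator norm satisfies*
$$\|(I-\hat M_r)TQ_j\|^2\lessapprox k_j^{-2a}/r+\min\{k_j^{-2a},\eta_j\}.$$

*Proof.* We use the matrix Bernstein inequality [21, Theorem 1.6]. For independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le R_0$, and $\sigma^2=\max\{\|\sum\mathrm EZ_iZ_i^\top\|,\|\sum\mathrm EZ_i^\top Z_i\|\}$,
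$$\Pr\Big[\big\|\textstyle\sum Z_i\big\|\ge x\Big]\le(d_1+d_2)\exp\Big\{-\frac{x^2/2}{\sigma^2+R_0x/3}\Big\}.$$

Let $h$ be a bounded vector-valued function of $X$ with at most $n^3$ components. Let $Z(h)$ be the matrix whose row $c$ is $m^{-1/2}$ times the centered sample mean of $h^\top$ in center $c$ of one fold. Its two variance terms are at most $L\int|h|^2/n_0$ and $L\|\int hh^\top\|/N_0$. Its summands have squared norm at most $4\sup|h|^2/(n_0N_0)$. Thus, with probability at least $1-n^{-5}$,
$$\|Z(h)\|^2\lessapprox\frac{\int|h|^2}n+\frac{\|\int hh^\top\|}N+\frac{\sup|h|^2}{nN}. \tag{5}$$

Fix $j$ and drop it from the notation, recalling that $k\le nN$. At each $x$, the vector $z(x)$ has $O(1)$ nonzero entries, each $O(\sqrt k)$. Put $Z=\hat F-F$ and $Z'=\hat F'-F$. Let $\Lambda$ project onto the row space of $F$, which has dimension at most $m$.

Apply (5) to $z$, to each component of $z$, and to $\Lambda z$. This gives, in turn,
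$$\|Z'\|^2\lessapprox\frac kn+\frac1N,\qquad \max_\nu|\text{column }\nu\text{ of }Z'|^2\lessapprox1,\qquad \|Z\Lambda\|^2+\|Z'\Lambda\|^2\lessapprox\eta_j .$$
Next condition on $Z'$ and take $h=Z'z$, so that $Z(h)=ZZ'^\top$. Here $\|\int hh^\top\|=\|Z'\|^2$, $\int|h|^2\le m\|Z'\|^2$, and $\sup|h|^2\lessapprox k$. By (5), $\|ZZ'^\top\|\lessapprox\eta_j$. Over all levels we have used (5) only $O(n^2)$ times, so all these bounds hold together with probability at least $1-n^{-2}$.

Let $G=FF^\top$. On this event there is $\eta'\lessapprox\eta_j$ such that, for every unit vector $y$,
$$|y^\top(\hat G-G)y|\le|F^\top y|\,(\|Z\Lambda\|+\|Z'\Lambda\|)+\|ZZ'^\top\|\le\tfrac12y^\top Gy+\eta'.$$
Let $r<m$, since the case $r=m$ is trivial. By the min-max principle, the $(r+1)$th eigenvalue of $\hat G$ is at most $\frac32\operatorname{tr}(G)/r+\eta'$. Every unit vector with $\hat M_ry=0$ therefore satisfies
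$$y^\top Gy\le\min\{\operatorname{tr}G,\ 3\operatorname{tr}(G)/r+4\eta'\}.$$
The supremum of the left side is $\|(I-\hat M_r)TQ_j\|^2$. Finally, $\operatorname{tr}G=m^{-1}\sum_c\|Q_jf_c\|_2^2\lesssim k_j^{-2a}$. ∎

The two lemmas imply that, for $j\le J_1$,
$$\mathrm E\|(I-\hat M_r)T(\tau-\tau_{[j]})\|_m^2\lessapprox\frac{k_j^{-2s}}r+\frac{k_j^{-2b}}N+\sup_{k\ge k_j}\gamma(k)+n^{-2}. \tag{6}$$
To see this, split $\tau-\tau_{[j]}$ using the $O(\ell)$ projections $Q_0,\dots,Q_{J_2}$ and $I-\Pi_{J_2}$. On the event of Lemma 2, a level $j'\le j$ contributes, up to logarithms, at most
$$k_j^{-2b}(k_{j'}/k_j)^{2a}\big[k_{j'}^{-2a}/r+\min\{k_{j'}^{-2a},\eta_{j'}\}\big]\le k_j^{-2s}/r+k_j^{-2b}/N+\gamma(k_j).$$
A level $j'>j$ obeys the same final bound with $j'$ in place of $j$. For the remainder,
$$\langle(I-\Pi_{J_2})f_c,(I-\Pi_{J_2})\tau\rangle^2\lesssim k_{J_2}^{-2s}\lesssim\gamma(k_{J_2}),$$
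because $k_{J_2}\asymp nN$. Off the event, the squared norm in (6) is bounded by a constant.

### 2.3 Risk of the candidates

We use only that $\mathcal T$ is disjoint from the folds and contains at least $N_0$ patients per center. The argument thus covers both runs of the procedure.

Write $Ph=(\mathrm E_ch)_c$, with fitted functions held fixed, and let $\Delta_j=\hat\tau_{[j+1]}-\hat\tau_{[j]}$. Since $\sum_{j=p}^{J_1}P\Delta_j=\delta-P\hat\tau_{[p]}$,
$$\hat\delta_{[p]}-\bar\delta^{\mathcal T}=(\mathbb P^{\mathcal T}-P)(\hat\tau_{[p]}-\tau_C)+\sum_j\hat M_{r_j}(\mathbb P^\circ-P)\Delta_j-\sum_j(I-\hat M_{r_j})P\Delta_j. \tag{7}$$

By Lemma 1, the first term has mean square $\lessapprox N^{-1}(k_p/n+k_p^{-2b}+\omega^2)$.

Given the earlier folds, $(\mathbb P^\circ-P)\Delta_j$ has independent centered coordinates. The $j$th summand of the second term therefore has mean square at most
$$\mathrm E\Big[\frac{\operatorname{rank}\hat M_{r_j}}{n_0}\max_c\mathrm{Var}_c\Delta_j\Big]\lessapprox\frac{r_j}n\Big(\frac{k_j}n+k_j^{-2b}+\omega^2\Big).$$
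For $j=J_1$, this uses the boundedness of $W$ and $1\lessapprox k_{J_1}/n$. Note that $r_j\le\min\{m,\ 1+mk_p/k_j\}$.

In the third term, replace each $T\hat\tau_{[j]}$ by $T\tau_{[j]}$, and replace $PW=\delta$ by $T\tau$. By Lemma 1 and B2, the mean square cost is $\lessapprox1/n+\omega^2$. Then apply (6) with $r=r_j$, at level $j$ and, when $j<J_1$, at level $j+1$. Here $k_j^{-2s}/r_j\le(1+n^{1-2s})/(mk_p)$. Collecting the three terms,
$$\mathrm E\|\hat\delta_{[p]}-\bar\delta^{\mathcal T}\|_m^2\lessapprox\omega^2+\frac1n+\frac{k_p}{nN}+\frac{k_p^{-2b}}N+\frac{1+n^{1-2s}}{mk_p}+\sup_{k\ge k_p}\gamma(k). \tag{8}$$

Let $p$ be the smallest level with $k_p\ge2nN\varepsilon^2$, and suppose $p\le J_1$. Then (8) is $\lessapprox\omega^2+\varepsilon^2$, for the following reasons.

- Minimality of $p$ gives $k_p/(nN)\lesssim\varepsilon^2$.
- We have $k_p\ge n^{1/(1+2b)}$, so $k_p^{-2b}/N\le\varepsilon^2$.
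- We have $mk_p\ge n^2\varepsilon^2$ and $1+n^{1-2s}\le n^2\varepsilon^4$.
- For $k\ge k_p$, we have $k/(nN)>(nN)^{-\rho}$, so (3) gives $\gamma(k)\le(nN)^{-\rho}$.

If instead $p>J_1$, then $1/N\lessapprox\varepsilon^2$. In every case, the candidate $\hat\delta_{[J_1]}$ has risk $\lesssim1/N_0$, because its only projection is $\hat M_m=I$ and the third term of (7) vanishes. Thus some candidate has risk $\lessapprox\min\{1/N,\omega^2+\varepsilon^2\}$.

### 2.4 Selection

Condition on the folds and on the covariates in $\mathcal T$. The candidates are then fixed. The vector $\zeta=\mathbb P^{\mathcal T}W-\bar\delta^{\mathcal T}$ has independent centered coordinates with variances $\lesssim1/N_0$.

For any $p$, the definition of $\hat p$ gives
$$\|\hat\delta_{[\hat p]}-\hat\delta_{[p]}\|_m^2\le2\big\langle\zeta+\bar\delta^{\mathcal T}-\hat\delta_{[p]},\ \hat\delta_{[\hat p]}-\hat\delta_{[p]}\big\rangle_m .$$
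Let $y_{p'}$ be $\hat\delta_{[p']}-\hat\delta_{[p]}$ normalized in $\|\cdot\|_m$, or zero if the difference vanishes. Then
$$\|\hat\delta^{\mathcal T}-\bar\delta^{\mathcal T}\|_m\le3\|\hat\delta_{[p]}-\bar\delta^{\mathcal T}\|_m+2\max_{p'}|\langle\zeta,y_{p'}\rangle_m|.$$
The last term has second moment $\lesssim\ell/n_0\lessapprox1/n$. Consequently,
$$\mathrm E\|\hat\delta^{\mathcal T}-\bar\delta^{\mathcal T}\|_m^2\lessapprox\min\{1/N,\ \omega^2+\varepsilon^2\}. \tag{9}$$
Each coordinate of $\hat\delta-\bar\delta$ is a convex combination of the errors in the two runs. This proves the upper bound. ∎

## Appendix 3: Least favorable case mix

### 3.1 Two priors

Fix a regular $P^0$ and a polynomial $h$, and put $h_c=h-\mathrm E_c^0h$. Fix a smooth function $B$, compactly supported in $(0,1)^d$, with $|B|\le1$, $\int B=0$ and $B\not\equiv0$. Constants may now depend on these choices.

Partition $[0,1]^d$ into $k$ equal cubes indexed by $\nu$, with midpoints $x_\nu$. Let $B_\nu$ be the copy of $B$ on cube $\nu$, with unchanged height. For $X$ in cube $\nu$, define
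$$\varphi_c=B_\nu(X)\frac{f_c^0(x_\nu)}{f_c^0(X)},\qquad \chi=B_\nu(X)\,H\{Y-g_A(X)\}\frac{\sigma_A^2(x_\nu)}{\sigma_A^2(X)},$$
$$\frac{dP_c}{dP_c^0}=\{1+\theta t_ch_c+u\,\xi_{\nu c}\varphi_c\}\{1+v\lambda_\nu\chi\}. \tag{10}$$
Here $t_c,\xi_{\nu c}\in[-1,1]$ and $\lambda_\nu=\pm1$.

On cube $\nu$, the covariate density is $f_c^0(1+\theta t_ch_c)+u\xi_{\nu c}f_c^0(x_\nu)B_\nu$. The outcome law does not depend on $c$, and its mean is $g_A+v\lambda_\nu H\sigma_A^2(x_\nu)B_\nu$. Thus (10) lies in $\mathcal N_\eta\subset\mathcal P(\alpha,\beta,0)$ whenever $\theta$, $uk^a$ and $vk^b$ are below a small constant $\epsilon_0$. We take $\eta\le1/2$.

Draw $t_1,\dots,t_m$ independently with density $\cos^2(\pi x/2)$ on $[-1,1]$. Given $t$, draw $(\lambda,\xi_1,\dots,\xi_m)$ independently for each cube, in one of two ways.

*Prior I – One faint direction.* The sign $\lambda$ is fair and $\xi_c=t_c\lambda$. Set $\theta=uv$.

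*Prior II – Many directions.* The $\xi_c$ are independent fair signs, and $\mathrm E[\lambda\mid\xi]=\sin(\kappa\sum_ct_c\xi_c)$ with $\kappa=1/(\ell\sqrt m)$. Set $\theta=uv\kappa$.

Let $I_c(t)$ be the Fisher information for $t_c$ in the whole trial, after integrating out the cube variables. For a smooth function $\psi$ and any estimator, the van Trees inequality [22] states
$$\mathrm E\{\check\delta_c-\psi(t)\}^2\ge\frac{(\mathrm E\,\partial_c\psi)^2}{\mathrm EI_c+\pi^2},\qquad\partial_c=\partial/\partial t_c. \tag{11}$$
Its regularity conditions hold because the likelihood ratio is bounded, bounded away from zero, and smooth in $t$.

### 3.2 When the other centers do not help

Under $P^0$, let $\Phi_c=\tau(X)-\delta_c+H\{Y-g_A(X)\}$, so that $\mathrm E_c^0\Phi_c^2=V_{\phi,c}$. Let $\Psi_c=h_c+\varphi_c\chi$.

**Proposition.** *Suppose $k/n\to\infty$, $N\theta^2\to\infty$, $uk^a\to0$ and $vk^b\to0$. Under prior I, suppose also that $nNu^4/k=O(1)$. Then, uniformly over centers and estimators, the Bayes risk satisfies*
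$$n_c\mathrm E(\check\delta_c-\delta_c)^2\ge V_{\phi,c}(P^0)-\mathrm E_c^0(\Phi_c-\Psi_c)^2-o(1). \tag{12}$$
*The middle term can be made arbitrarily small, for all $c$ and large $N$, by the choice of $h$ and $B$.*

The extra condition for prior I parallels the Kesten–Stigum detection threshold for block models (see [18]). A center's patients share a cube with other patients about $nN/k$ times, and each coincidence carries a signal of size $u^2$.

*Proof.* **One patient.** Under prior II, for any set $\mathcal D$ of centers,
$$\mathrm E\Big[\lambda\prod_{c'\in\mathcal D}\xi_{c'}\,\Big|\,t\Big]=\operatorname{Im}\Big\{\prod_{c'\in\mathcal D}\mathrm i\sin(\kappa t_{c'})\prod_{c'\notin\mathcal D}\cos(\kappa t_{c'})\Big\}. \tag{13}$$
This vanishes when $\mathcal D$ is empty. Its derivative in $t_c$ is bounded in absolute value by $\kappa$ if $c\in\mathcal D$, and by $\kappa^3$ otherwise. For $\mathcal D=\{c\}$ the derivative is $\kappa\{1+o(1)\}$, since $m\kappa^2\to0$. Below, terms containing $\kappa$ are absent under prior I.

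Under either prior, $\lambda$ and $\xi_c$ have mean zero given $t$. One patient of center $c$ therefore has marginal likelihood ratio
$$1+\theta t_ch_c+uv\,\mathrm E[\lambda\xi_c\mid t]\,\varphi_c\chi ,$$
whose derivative in $t_c$ is $\theta\{\Psi_c+o(1)\}$, uniformly. Let $s_i$ be the score for $t_c$ in the marginal law of patient $i$. For patients of other centers, $s_i=O(\theta\kappa^2)$. Since $n\kappa^4=o(N)$,
$$\sum_i\mathrm Es_i^2=n_c\theta^2\{\mathrm E_c^0\Psi_c^2+o(1)\}. \tag{14}$$

**The whole trial.** Fix $t$. Let $\mathcal J$ record the cube $\nu(i)$ of each patient, and let $S_\nu$ be the set of patients in cube $\nu$. Because $\int B=0$, the labels $\nu(i)$ are independent of one another and of the cube variables. Each takes any given value with probability $O(1/k)$. Given $\mathcal J$, the data in different cubes are independent.

The likelihood ratio is $\prod_\nu\mathcal L_\nu$, where $\mathcal L_\nu$ averages the product of (10) over $S_\nu$ with respect to the cube variables. Put $\dot l_\nu=\partial_c\log\mathcal L_\nu$. The information $I_c$ equals the information in $\mathcal J$ plus $\sum_\nu\mathrm E\,\mathrm{Var}(\dot l_\nu\mid\mathcal J)$.

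The information in $\mathcal J$ is $\sum_i\mathrm E\{\mathrm E[s_i\mid\nu(i)]^2\}$. A cube containing only patient $i$ has $\dot l_\nu=s_i$, so such cubes contribute at most $\sum_i\mathrm E\,\mathrm{Var}\{s_i\mid\nu(i)\}$. Therefore
$$I_c\le\sum_i\mathrm Es_i^2+\mathrm E\sum_\nu\mathbf 1\{|S_\nu|\ge2\}\,\dot l_\nu^2. \tag{15}$$

We have $\mathcal L_\nu\ge2^{-|S_\nu|}$. Expand $\mathcal L_\nu$ into at most $6^{|S_\nu|}$ terms, each with degree at most $|S_\nu|$ in its explicit factors of $t_c$.

- Under prior I, odd powers of $\lambda$ average to zero. A surviving term that depends on $t_c$ thus contains a factor $\theta$, $uv$ or $u^2$. Hence $|\dot l_\nu|\le K^{|S_\nu|}(\theta+u^2)$, and $\dot l_\nu=0$ unless the cube contains a patient of center $c$.
- Under prior II, $\lambda^2=\xi_{c'}^2=1$. Thus $t_c$ enters only through $\theta t_c$, or through a moment (13) multiplied by at least one $u$ and one $v$. Hence $|\dot l_\nu|\le K^{|S_\nu|}\theta$ if the cube contains a patient of center $c$, and $|\dot l_\nu|\le K^{|S_\nu|}\theta\kappa^2$ otherwise.

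Two given patients share a cube with probability $O(1/k)$. Given that they both lie in cube $\nu$, the expectation of $K^{2|S_\nu|}$ is bounded, because $k\ge n$. Summing over pairs, the last term of (15) is at most a constant times
$$\frac{nN}k(\theta^2+u^4)\quad\text{under prior I},\qquad \frac{nN}k\theta^2+\frac{n^2}k\theta^2\kappa^4\quad\text{under prior II}.$$
Both are $o(N\theta^2)$. With (14), this gives $I_c\le n_c\theta^2\{\mathrm E_c^0\Psi_c^2+o(1)\}$.

**The estimand.** Given $t$, the quantity $\delta_c=\mathrm E_cW$ is a sum of $k$ independent terms of size $O(1/k)$. It therefore differs from $\psi(t)=\mathrm E[\delta_c\mid t]$ by $O(1/k)=o(1/N)$ in mean square. The marginal likelihood ratio gives $\partial_c\psi=\theta\{\mathrm E_c^0[W\Psi_c]+o(1)\}$.

Under $P^0$, we have $W-\delta_c-\Phi_c=Hg_A(X)-\tau(X)$. This is a function of $(X,A)$ with mean zero given $X$, so it is orthogonal to both $h_c$ and $\varphi_c\chi$. Thus $\mathrm E_c^0[W\Psi_c]=\mathrm E_c^0[\Phi_c\Psi_c]$. Inequality (11), with $N\theta^2\to\infty$ and $x^2/y\ge2x-y$, now gives (12).

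Finally, continuity gives $\varphi_c\chi=B_\nu^2H\{Y-g_A(X)\}\{1+o(1)\}$ uniformly. Take $h$ uniformly close to $\tau$ and $\int B^2$ close to one. ∎

The proof uses no relation between $m$ and $N$. It needs only that $n_c/N$ is bounded and $\ell\to\infty$.

## Appendix 4: Lower bound in Theorem 1

Let $\mathcal M$ be the minimax risk for $\bar\delta$. It suffices to treat each term of $\omega^2+\varepsilon^2$ separately, truncated at $1/N$.

Let $P^0$ have uniform covariates, with $Y$ a fair sign independent of $(X,A)$, and take $h=0$. In (10) we then have $\tau=v\lambda_\nu B_\nu/\{e(1-e)\}$ on cube $\nu$.

### 4.1 The terms $\omega^2$ and $1/n$

Starting from $P^0$, give treated patients in center $c$ the constant mean outcome $xt_c$, where $x=\min(\omega,N^{-1/2})$. Then B2 holds with $\tau=0$, $\bar\delta_c=xt_c$, and $I_c\lesssim1$. By (11), $\mathcal M\gtrsim\min(\omega^2,1/N)$. Using the mean $n^{-1/2}t_1$ in every center gives $\mathcal M\gtrsim1/n$ in the same way.

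### 4.2 The term $n^{-2b/(1+2b)}/N$

Under prior I, fix $t$ and $\mathcal J$. Let $\hat\lambda_S$ be the posterior mean of $\lambda_\nu$ given the data of a set $S\subset S_\nu$. Let $p_\pm$ be the densities of those data given $\lambda_\nu=\pm1$. Squared Hellinger distance is subadditive over independent observations, so
$$\mathrm E[\hat\lambda_S^2\mid t,\mathcal J]=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\lesssim|S|(u^2+v^2). \tag{16}$$
When $u=0$, the same bound holds conditionally on the covariates.

Take $u=0$, $k\asymp n^{1/(1+2b)}$ and $v=\epsilon_0k^{-b}$. Let $S_{\nu c}$ be the patients of center $c$ in cube $\nu$. The signs are independent under the posterior, so the posterior variance of $\bar\delta_c$ is a constant times
$$\frac{v^2}{n_c^2}\sum_\nu\Big\{\sum_{i\in S_{\nu c}}B_\nu(X_i)\Big\}^2(1-\hat\lambda_{S_\nu}^2).$$
Given $\mathcal J$, the squared sum has mean $|S_{\nu c}|\int B^2$. By (16), for small $\epsilon_0$,
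$$\mathcal M\gtrsim\frac{v^2}N\{1-Kv^2(1+n/k)\}\gtrsim\frac{n^{-2b/(1+2b)}}N .$$

In any family (10) with $k\ge n^{1/(1+2b)}$, it follows that $\mathrm E\|\bar\delta-\delta\|_m^2\lesssim v^2/N\lesssim\mathcal M$. **For such families, a Bayes lower bound for $\delta$ is therefore also a lower bound for $\mathcal M$, up to a constant.**

### 4.3 The term $(nN)^{-\rho}$

Take $k=k_*$. If $k<\max\{N,n^{1/(1+2b)}\}$, then $(nN)^{-\rho}\lesssim k/(nN)\lesssim\mathcal M$ by the bounds already proved.

Otherwise, put $D=nN/k$ and use prior I with
$$u^2=\epsilon_0^2\min\{k^{-2a},D^{-1/2}\},\qquad v^2=\min\Big\{\epsilon_0^2k^{-2b},\ \frac1{u^2N},\ \frac1{u^2D}\Big\}.$$
By (3), $u^2v^2\asymp\min\{1/N,(nN)^{-\rho}\}$. Also, $\delta_c=uvt_c\int B^2/\{e(1-e)\}$ exactly.

Cubes may now contain many patients, so we bound $I_c$ directly. Since $h=0$, the scores $\dot l_\nu$ are centered and independent given $\mathcal J$. Differentiating one patient's factor at a time gives
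$$|\dot l_\nu|\lesssim u\sum_{i\in S_{\nu c}}\big(|\hat\lambda_{S_\nu\setminus\{i\}}|+v\big).$$
By Cauchy–Schwarz and (16),
$$I_c\lesssim u^2\,\mathrm E\sum_{i:\,C_i=c}|S_{\nu(i)c}|\,\big\{v^2+(|S_{\nu(i)}|-1)(u^2+v^2)\big\}.$$
Because $k\ge N$, we have $\mathrm E|S_{\nu(i)c}|\lesssim1$ and $\mathrm E[|S_{\nu(i)c}|(|S_{\nu(i)}|-1)]\lesssim n/k$. Thus
$$I_c\lesssim Nu^2v^2+Du^4+Du^2v^2\lesssim1 .$$
Inequality (11) gives $\mathcal M\gtrsim u^2v^2$, as required.

### 4.4 The term $n^{-1/2-s}$

If $s\ge1/2$, this term is at most $1/n$. Otherwise, divide the centers into $m'=\min\{m,\lfloor n^{1/2-s}/\ell^4\rfloor\}$ groups of nearly equal size, and give all centers in a group the same law. The groups form a trial with $m'$ centers whose sizes are of order $N'=n/m'$.

Apply prior II to this trial with
$$k\asymp n\ell,\qquad u=k^{-a}/\ell,\qquad v=k^{-b}/\ell. \tag{17}$$
Then $N'\theta^2\asymp n^{1-2s}(m')^{-2}\ell^{-6-2s}\ge\ell^{2-2s}\to\infty$. By the Proposition, the effect of every group, and hence of every center, has Bayes risk $\gtrsim m'/n$. Therefore $\mathcal M\gtrsim\min\{1/N,\ \ell^{-4}n^{-1/2-s}\}$. This completes the proof of Theorem 1. ∎

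## Appendix 5: First-order results

### 5.1 Proof of Theorem 2

*Upper bounds.* On $\mathcal N_\eta$, the quantities $V_\psi$ and $V_\phi$ are within $O(\eta)$ of their values at $P^0$.

If $\mu>\mu^*$, then $N\varepsilon^2$ tends to zero polynomially. Since $R(\bar\delta^{\mathcal T})=V_\psi+o(1)$, inequality (9) gives $R(\hat\delta^{\mathcal T})=V_\psi+o(1)$ uniformly.

For any $\mu$, apply Step 1 at level $J_1$ to $AY/e$ and to $(1-A)Y/(1-e)$, and truncate the fits to $[-1,1]$. By the proof of Lemma 1, these estimators of $g_1$ and $g_0$ are uniformly $L^2$-consistent. Given the folds, $\hat\delta_\phi$ is unbiased, so $R(\hat\delta_\phi)=V_\phi+o(1)$ uniformly.

*Lower bound for $\mu>\mu^*$.* Use (10) with $u=v=0$ and $\theta=N^{-1/4}$. Then $I_c=n_c\theta^2\{\mathrm{Var}_c^0h+o(1)\}$ and $\partial_c\delta_c=\theta\,\mathrm{Cov}_c^0(\tau,h)$. By (11), the scaled Bayes risk in center $c$ is at least $V_{\psi,c}(P^0)-\mathrm{Var}_c^0(\tau-h)-o(1)$. Let $h$ approach $\tau$ uniformly.

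*Lower bound for $\mu<\mu^*$.* At least one of two cases holds.

If $\mu<(1-2s)/(1+2s)$, use prior II with (17) on the original centers. Then $N\theta^2\asymp(N/m)n^{-2s}\ell^{-6-2s}\to\infty$.

If $\mu<1/\rho-2$, then $N(nN)^{-\rho}$ grows polynomially. Use prior I with
$$k=k_*,\qquad u^2=\ell^{-2}\min\{k^{-2a},(k/nN)^{1/2}\},\qquad v=k^{-b}/\ell .$$
By (3), $k/n\to\infty$ and $N\theta^2=N\ell^{-4}\gamma(k)\to\infty$. Also $nNu^4/k\le1$.

In both cases the Proposition applies, and averaging (12) over centers completes the proof. ∎

*A prespecified center.* Use prior II with (17), but set $t_{c'}=0$ for $c'\ne c$ and take $\kappa=1/\ell$. The moment (13) now equals $\sin(\kappa t_c)$ for $\mathcal D=\{c\}$ and vanishes otherwise. The proof of the Proposition therefore applies to center $c$, with the $\kappa^4$ terms absent. The requirement $N\theta^2\asymp Nn^{-2s}\ell^{-6-2s}\to\infty$ holds when $\mu<(1-2s)/(2s)$. This proves the comparison in Section 4.3.

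### 5.2 Proof of Theorem 3

Condition on all folds. Then $U=\hat\delta_\phi-\delta$ has independent centered coordinates with variances $O(1/N)$. Write $\hat\delta_\phi-\hat\delta_{[p]}=y_p+Z_p$, where $y_p$ is fixed and $Z_p=(\mathbb P^{\mathcal T}-P)(\hat W-\hat\tau_{[p]})$.

The loss $\|U-w(\hat\delta_\phi-\hat\delta^{\mathcal T})\|_*^2$ equals $\|U\|_*^2$, plus the criterion defining $\hat w$, minus $2w\Xi$, where
$$\Xi=\langle U,y_{\hat p}\rangle_*+\big\{\langle U,Z_{\hat p}\rangle_*-\hat S_{\hat p}\big\}.$$
The loss at $\hat w$ thus exceeds the loss at any $w\in[0,1]$ by at most $2|\Xi|$. It remains to show that $\mathrm E|\Xi|\lessapprox m^{-1/2}$.

For fixed $p$, the difference $\langle U,Z_p\rangle_*-\hat S_p$ is an average of $m$ independent centered terms. Because $\hat W$ is bounded, expanding the product of the two sample means shows that each term has second moment $\lesssim1+\|\hat\tau_{[p]}\|_2^2$. Lemma 1 and a sum over the $O(\ell)$ values of $p$ give
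$$\mathrm E\max_p\{\langle U,Z_p\rangle_*-\hat S_p\}^2\lesssim\ell/m .$$
Likewise, $\mathrm E\max_p\langle U,y_p\rangle_*^2/\|y_p\|_*^2\lesssim\ell/m$, with $0/0=0$. By (9) with $\omega=2$,
$$\mathrm E\|y_{\hat p}\|_*^2\lesssim R(\hat\delta_\phi)+R(\hat\delta^{\mathcal T})+\sum_p\mathrm E\|Z_p\|_*^2\lessapprox1 .$$
Cauchy–Schwarz gives the required bound on $\mathrm E|\Xi|$. The last assertion of the theorem follows from the upper bounds in Appendix 5.1. ∎

### 5.3 Proof of the Corollary

By (9) and Markov's inequality, $n_c\mathrm E(\hat\delta_c^{\mathcal T}-\bar\delta_c^{\mathcal T})^2\to0$ uniformly outside a set of $o(m)$ centers. The Berry–Esseen theorem applies uniformly to $\bar\delta_c^{\mathcal T}$, which is a mean of $n_c\{1-o(1)\}$ independent bounded variables. Lemma 1 gives $\mathrm E\|\hat\tau_{[J_1]}-\tau\|_2^2\to0$, so $\hat\sigma_c^2-V_{\psi,c}\to0$ in probability, uniformly in $c$. Slutsky's lemma gives nominal limiting coverage uniformly outside the exceptional set, whose contribution to the average vanishes. ∎
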